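# On Exact Calibration and Gaussian Spurious Features in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration on several training domains has been proposed as evidence that a classifier will generalize out of domain. The existing guarantee, due to Wald, Feder, Greenfeld and Shalit, covers linear models. We prove a guarantee for ReLU networks of any width and depth, with all weights free. The setting is their binary anti-causal Gaussian model, and the features may be observed through an unknown ReLU map. We show that a network with an injective output link that is exactly calibrated on $k$ generic domains does not depend on the spurious features at all. It suffices that $k=\tilde O(d^4L^2\log^2 w)$, where $d$ is the latent dimension and $L,w$ are the depth and width of the observation map and classifier combined. The number of domains is thus polylogarithmic in the width. With the same number of domains, invariance of a scalar network output with no flat region extends to every domain of the model. For this second statement we prove that $\Omega(\log w/\log\log w)$ domains are necessary, already at constant depth and dimension. All results concern population distributions, with both the spurious means and the spurious covariances varying across domains.

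## 1 Introduction

A classifier trained in a few hospitals may rely on the markings of their scanners as well as on signs of disease. Its accuracy in those hospitals will not reveal this. Wald et al. [1] proposed a simple diagnostic: check that the predicted probabilities are correct in each hospital separately. They proved that, in a Gaussian model, a linear classifier that passes this check on enough domains gives zero weight to every spurious feature.

The diagnostic is applied to deep networks, and [1] names the restriction to linear models as a major limitation of its theory. The same gap appears in Invariant Risk Minimization (IRM), where Arjovsky et al. [2, §4.2] were unable to find a nonlinear counterpart of their general position condition. The linear proofs remove one degree of freedom with each domain. For a network, this reasoning would call for as many domains as there are weights. Moreover, Rosenfeld et al. [3] constructed nonlinear predictors that are almost invariant in training and fail badly at test time.

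We show that ReLU networks have far less freedom than their parameter count suggests. The output density of such a network is a finite sum of iterated Gaussian integrals. Because the network is continuous, the leading terms of this sum have coefficients that do not depend on the domain. Calibration requires each leading term to cancel against another in nearly every training domain. Generic domains allow so many coincidences only if there are superpolynomially many terms.

Our main result is that exact calibration on $\tilde O(d^4L^2\log^2w)$ generic domains forces a ReLU classifier with an injective link to ignore Gaussian spurious features (Theorem 1). One condition on the domains, which holds almost surely, covers all networks of the given size, including those fitted to these domains. The same theorem transfers invariance to unseen domains for scalar outputs with no flat region. We show that a nearly logarithmic dependence on the width is necessary for this transfer (Theorem 2). Finally, we show that continuity is essential: a discontinuous classifier with $O(k)$ regions can pass the check on $k$ domains and fail on the next (Proposition 3).

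## 2 Calibration and Invariance of Piecewise Affine Scores

### 2.1 Problem Setting

Let $Y\in\{-1,1\}$ have $P(Y=1)=\eta\in(0,1)$. The latent features are $Z=(Z_{\rm ns},Z_{\rm sp})\in\mathbb R^d$, where $d=d_{\rm ns}+d_{\rm sp}$ and $d_{\rm sp}\ge1$. An environment, or domain, is a pair $\theta=(\mu,\Sigma)$. Given $Y=y$, the two blocks are independent, with

$$Z_{\rm ns}\sim\mathcal N(\mu^{\rm ns}_y,\Sigma^{\rm ns}_y),\qquad Z_{\rm sp}\sim\mathcal N(y\mu,\Sigma).\tag{1}$$

The parameters $\mu^{\rm ns}_y$ and $\Sigma_y^{\rm ns}\succ0$ are arbitrary and are shared by all environments.

The set of environments is $\mathcal E=\mathbb R^{d_{\rm sp}}\times\mathcal C$. Here $\mathcal C$ may be the cone of all positive definite matrices, as in [1], the cone of diagonal ones, or the positive multiples of the identity, as in [3]. In its natural coordinates, $\mathcal E$ is an open convex subset of some $\mathbb R^r$.

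**Definition 1.** Environments $\theta_1,\dots,\theta_k$ are *generic* if their $kr$ coordinates satisfy no nonzero polynomial equation with rational coefficients.

There are countably many such equations, so almost every element of $\mathcal E^k$ is generic.

We observe $X=\Psi(Z)$ and predict with $f(X)=\sigma(h(X))$. The observation map $\Psi$ and the scalar function $h$ are continuous and piecewise affine, and $\Psi$ need not be injective. The *link* $\sigma:\mathbb R\to[0,1]$ is a Borel function. We call $s=h\circ\Psi$ the *score*.

**Definition 2.** A continuous function $s:\mathbb R^d\to\mathbb R$ has *logarithmic size at most* $\Lambda$ if $\mathbb R^d$ can be divided into $n$ full-dimensional polyhedral cells, each defined by at most $m$ inequalities, such that $s$ is affine on each cell and

$$\log_2\big(2n(2m+2)^d\big)\le\Lambda .$$

Suppose that $h\circ\Psi$ is a ReLU network with $L\geq1$ hidden layers of width at most $w\ge2$. Each layer cuts each existing cell by at most $w$ hyperplanes, and hence into at most $(w+1)^d$ parts. Therefore $n\le(w+1)^{dL}$ and $m\le Lw$, and we may take

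$$\Lambda=O(dL\log w).\tag{2}$$

### 2.2 Two Conditions on the Training Domains

We use the notions of [1]. The classifier $f$ is *calibrated* on $\theta$ if $P_\theta(Y=1\mid f(X))=f(X)$ almost surely. The score $s$ is *invariant* on a set of environments if there is one function $\rho$ such that $P_\theta(Y=1\mid s(Z))=\rho(s(Z))$ almost surely in each of them.

Invariance says that the label and the environment are independent given the score. It is the IRM constraint for a scalar representation, an unrestricted classifier and the logarithmic loss. If $\sigma$ is injective, then calibration of $\sigma\circ s$ on several environments implies that $s$ is invariant on them, with $\rho=\sigma$.

## 3 Guarantees in a ReLU-Gaussian Model

We say that a score has *no flat region* if it is not constant on any nonempty open set.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\theta_1,\dots,\theta_k$ be generic environments of the model (1), where*

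$$k\ \ge\ C\,(d\,\Lambda\log\Lambda)^2 .$$

*Then every score $s$ of logarithmic size at most $\Lambda$ satisfies both statements below.*

1. *If $\sigma$ is injective and $\sigma\circ s$ is calibrated on $\theta_1,\dots,\theta_k$, then $s(z_{\rm ns},z_{\rm sp})$ does not depend on $z_{\rm sp}$.*
2. *If $s$ has no flat region and is invariant on $\theta_1,\dots,\theta_k$, then it is invariant on all of $\mathcal E$.*

By (2), $\tilde O(d^4L^2\log^2w)$ environments suffice for ReLU networks, where $\tilde O$ hides a factor $\log^2\Lambda$. Both the weights and the link may be chosen after seeing the environments. Part 1 is a statement about the function that the network computes. The classifier therefore keeps its calibration and accuracy under any change to the spurious features, Gaussian or otherwise.

The proof is in Appendices A.1–A.5. Let $p_\pm(t,\theta)$ be the densities of the score in the two classes. Invariance means that

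$$D(t,\theta)=p_-(t,\theta_1)\,p_+(t,\theta)-p_+(t,\theta_1)\,p_-(t,\theta)$$

vanishes at every training environment. On each of finitely many intervals of $t$, we expand $D$ into at most $4^\Lambda$ iterated Gaussian integrals. Each is described by a rational function of $\theta$.

A coefficient in this expansion could in principle be tuned to vanish at all $k$ environments. We use continuity of $s$ to show that the leading coefficients are constants. So $D$ can vanish only if the rational functions describing the leading terms collide. An entropy argument and a specialization of the generic parameters then bound the number of environments in which this can happen.

The next result shows that the size of the network must enter Part 2.

**Theorem 2.** *Suppose that three coordinates of $Z_{\rm ns}$ have law $\mathcal N(0,I_3)$ in both classes. For any $k$ generic environments, there is a ReLU network on $Z$, with three hidden layers and width at most $5(2k+1)!$, that has no flat region and has the following property. Its output is independent of $Y$ in each of the $k$ environments, and dependent on $Y$ in almost every environment of $\mathcal E$.*

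This holds even when $d_{\rm sp}=1$. In the model of [1], the assumption is satisfied after a linear change of coordinates whenever $d_{\rm ns}\ge4$. Under this assumption, at fixed dimension and fixed depth $L\ge3$, the number of generic environments needed for Part 2 lies between

$$c\,\frac{\log w}{\log\log w}\qquad\text{and}\qquad C_{d,L}\,(\log w\,\log\log w)^2 .$$

Discontinuous scores, such as those of decision trees, behave very differently.

**Proposition 3.** *Suppose that $\mu^{\rm ns}_1\ne\mu^{\rm ns}_{-1}$ and $\Sigma^{\rm ns}_1=\Sigma^{\rm ns}_{-1}$, and let $\theta_1,\dots,\theta_{k+1}$ be generic. There is a discontinuous piecewise affine function of $Z$ with $2k+3$ cells whose sigmoid is calibrated on $\theta_1,\dots,\theta_k$ but not on $\theta_{k+1}$.*

Both constructions are in Appendix A.6.

## 4 Related Work

The closest result is Theorem 1 of Wald et al. [1], which treats linear scores with an invertible link and uses $k>2d_{\rm sp}$ environments. For linear scores their bound is better than ours. Rosenfeld et al. [3] find the threshold $k>d_{\rm sp}$ for linear IRM. Their nonlinear counterexample satisfies the constraint only approximately, so it is consistent with Theorem 1. Kamath et al. [4] analyze exact invariance in two-bit environments. Chen et al. [5] obtain a bound logarithmic in $d_{\rm sp}$ by matching the covariances of linear representations.

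Positive results for nonlinear models have used other criteria. These include identification of a latent generative model [6], adversarial tests on subsets of the observed variables [7], and multicalibration against classes of density ratios [8]. Theorem 1 uses only the joint law of the label and one scalar output. We know of no earlier guarantee of this kind for deep networks in the model of [1, 3].

Our proof draws on several earlier ideas. Kivva et al. [9] use analytic continuation of Gaussian densities to identify piecewise affine generative models. Differential recursions for Gaussian polyhedral probabilities go back to Plackett [10]; see also Koyama [11]. The relations among half-space indicators in Lemma 5 are those of Varchenko and Gelfand [12]. Lemma 3 is an instance of a known independence principle for iterated integrals [13], and we include a proof.

Matoušek, Přívětivý and Škovroň [14] showed that $k$ suitable X-rays determine every planar set of $2^{\Omega(k/\log k)}$ points. Lemma 2 adapts their strategy of grouping generic directions and using connectivity in a graph of coincidences. Our maps are rational, so denominators can vanish under specialization. We handle this with a valuation and short random walks. The entropy maximization behind these walks is a weighted analogue of the expander extraction of Komlós and Szemerédi [15]. The cancellation in Theorem 2 is modeled on the switching components of discrete tomography.

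## 5 Consequences for Training with Calibration

Fix $\Psi$, a ReLU architecture for $h$, and a continuous injective link. Take enough generic training environments for Theorem 1 to apply to every choice of weights.

**Sharpness.** Suppose that the architecture can represent $f^*=P(Y=1\mid Z_{\rm ns})$. Then minimizing the population log loss, subject to calibration on every training environment, returns $f^*$. Indeed, $f^*$ is feasible, and every feasible classifier is a function of $Z_{\rm ns}$. Among such functions, $f^*$ is the almost surely unique minimizer.

**Small calibration penalties.** Following the kernel penalties of [16, 1], take a continuous universal kernel $\mathsf K$ on $[0,1]$ and set

$$\mathcal R(f)=\sum_{e=1}^k\big\|\mathbb E_{\theta_e}\big[(\mathbf 1_{Y=1}-f(X))\,\mathsf K(f(X),\cdot)\big]\big\|_{\mathsf K}^2 .$$

This version uses the predicted probability in place of the top-label confidence. It vanishes exactly when $f$ is calibrated on every training environment.

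Restrict the weights to a compact set. For every $\varepsilon>0$ there is then a $\delta>0$ such that $\mathcal R(f)\le\delta$ places the weights within $\varepsilon$ of those of a network that ignores $Z_{\rm sp}$. To see this, note that $\mathcal R$ is continuous in the weights by dominated convergence. Any limit point of a sequence with $\mathcal R\to0$ is therefore calibrated, and Theorem 1 applies to it. This argument gives no rate for $\delta$.

## 6 Conclusion

In the anti-causal Gaussian model, exact multi-domain calibration with an injective link removes spurious features from deep ReLU networks. The number of generic domains that suffices is polynomial in the latent dimension and the depth, and polylogarithmic in the width.

Three questions remain open. The first is the quadratic gap between Theorems 1 and 2. The second is whether Part 1 holds with no dependence on size, since Theorem 2 concerns only Part 2. The third is quantitative stability. We prove no finite-sample rate, and the example of [3] suggests that any rate must depend strongly on the overlap between domains.

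## A Proofs of the Main Results

### A.1 Rational Maps at Generic Environments

Transcendence degrees are taken over $\mathbb Q$. Entropies and $\log$ are in base 2.

**Lemma 1.** *Consider points in $F^r$, where $F$ has characteristic zero, whose coordinates are jointly algebraically independent. A nonzero polynomial with coefficients in a subfield of transcendence degree at most $p$ vanishes at no more than $p$ of these points.*

*Proof.* Suppose that it vanishes at $N$ points. Adjoining each of them to the coefficient field raises the transcendence degree by at most $r-1$. Hence $Nr\le p+N(r-1)$. ∎

**Lemma 2.** *Let $\theta_1,\dots,\theta_k\in\mathbb R^r$ be generic, and let $p\ge1$ and $M\ge16$. Let $(R_x)_{x\in\mathcal X}$ be distinct rational maps into a common Euclidean space, where $1\le|\mathcal X|\le M$. Suppose that $R_x=P_x/Q_x$, that $Q_x(\theta_e)\neq0$ for every $e$, and that the coefficients of $P_x,Q_x$ lie in a field $F_x\subset\mathbb R$ of transcendence degree at most $p$.*

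*Say that $x$ collides at $e$ if $R_x(\theta_e)=R_{x'}(\theta_e)$ for some $x'\neq x$. If every $x$ collides at $3k/4$ or more indices, then*

$$k<C_0\,p\,(\log M\log\log M)^2$$

*for an absolute constant $C_0$.*

*Proof.* Set

$$\kappa=\frac1{4\log M},\qquad\varepsilon=10^{-4},\qquad T=\Big\lceil\frac2\kappa\ln\frac{\log M}{\varepsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{2p(T+2)}{\varepsilon}\Big\rceil .$$

It suffices to derive a contradiction from $k\ge KT$. This assumption implies $T\le\kappa k/2$, because $K\ge T\ge2/\kappa$.

*Step 1: a distribution on $\mathcal X$.* For each $e$, take a maximum matching inside each class of elements with equal values at $\theta_e$. It covers at least two thirds of the colliding elements. On average over $e$, the matchings therefore cover at least half of $\mathcal X$. Let $[x]_e$ be the matched pair containing $x$, or $\{x\}$ if $x$ is unmatched.

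For a random element $X$ of $\mathcal X$ with law $\pi$, define

$$\Phi(\pi)=\frac1k\sum_eH(X\mid[X]_e)-\kappa H(X).$$

Let $\pi$ be a maximizer. Comparison with the uniform distribution gives $\Phi(\pi)\ge1/4$. If $\pi$ has an atom of mass $1-\delta$, then $H(X\mid[X]_e)\le H_2(\delta)+\delta$, where $H_2$ is the binary entropy. This is less than $1/4$ when $\delta\le1/40$. Consequently

$$\max_x\pi(x)\le39/40.\tag{3}$$

Let $U$ be any finite random variable jointly distributed with $X\sim\pi$. Averaging the inequalities $\Phi(\pi(\cdot\mid U))\le\Phi(\pi)$ gives

$$\frac1k\sum_eI(X;U\mid[X]_e)\ \ge\ \kappa\,I(X;U).\tag{4}$$

*Step 2: short walks mix.* Given indices $e_1,\dots,e_T$, draw $X_0\sim\pi$. Draw $X_l$ from $\pi$ conditioned on the set $[X_{l-1}]_{e_l}$. Every $X_l$ has law $\pi$, and

$$I(X_0;X_l)=I(X_0;[X_{l-1}]_{e_l})=I(X_0;X_{l-1})-I(X_0;X_{l-1}\mid[X_{l-1}]_{e_l}).$$

Choose the indices uniformly without replacement. Each summand in (4) is at most $I(X;U)$, and at most $\kappa k/2$ indices have already been used. Each step therefore multiplies the expected mutual information by at most $1-\kappa/2$. Hence $\mathbb E\,I(X_0;X_T)\le\varepsilon^2$, where the expectation is over the indices. By Pinsker's inequality, the expected total variation distance between the law of $(X_0,X_T)$ and $\pi\otimes\pi$ is at most $\varepsilon$.

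Apply this to each row of a uniformly random injection $[K]\times[T]\to[k]$. We obtain $K$ disjoint ordered *groups* of $T$ indices for which the average of these distances is at most $\varepsilon$. Fix these groups.

*Step 3: specialization.* The ring $\mathbb Q[\theta_1,\dots,\theta_k]\subset\mathbb R$ is a polynomial ring. Let $\mathfrak p$ be its prime ideal generated by the coordinates of $\theta_e-\theta_{e'}$, for $e,e'$ in the same group.

Chevalley's theorem [17, Theorem 3.1.1] states that, given a subring of a field and a prime ideal of that subring, there is a valuation ring of the field that contains the subring and whose maximal ideal meets it in the given prime. Apply this to $\mathfrak p$ and the field $\mathbb R$.

For the rest of this proof, $|\cdot|$ is the resulting non-Archimedean valuation, written multiplicatively. For vectors it is the maximum over the coordinates. All environments in group $i$ have the same residue $\bar\theta_i$. The coordinates of $\bar\theta_1,\dots,\bar\theta_K$ are algebraically independent.

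For $x\ne x'$, write $R_x-R_{x'}=(P_xQ_{x'}-P_{x'}Q_x)/(Q_xQ_{x'})$. Divide the numerator and the denominator each by one of its coefficients of largest valuation. This gives $R_x-R_{x'}=c\,P/Q$, where $P$ and $Q$ have nonzero reductions $\bar P$ and $\bar Q$. Set $\Delta(x,x')=|c|$, which is symmetric in $x,x'$.

Call group $i$ *good* for $(x,x')$ if $\bar P(\bar\theta_i)\ne0$ and $\bar Q(\bar\theta_i)\ne0$. In that case, for all $e,e'$ in group $i$,

$$|(R_x-R_{x'})(\theta_e)|=\Delta(x,x'),\qquad|(R_x-R_{x'})(\theta_e)-(R_x-R_{x'})(\theta_{e'})|<\Delta(x,x').\tag{5}$$

The reduced coefficients lie in the residue field of $F_xF_{x'}$. This field has transcendence degree at most $2p$, because lifts of algebraically independent residues are algebraically independent. Apply Lemma 1 to the product of $\bar Q$ and a nonzero coordinate of $\bar P$. It shows that at most $2p$ groups are not good for $(x,x')$. We declare every group good for $(x,x)$.

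*Step 4: contradiction.* Choose a uniform group $i$, run its walk, and draw $O\sim\pi$ independently. Each pair $(X_l,O)$ is independent of $i$. The law of $(i,X_0,X_T,O)$ is within $\varepsilon$ of the product of its marginals. So, except with probability $2p(T+2)/K+\varepsilon\le2\varepsilon$, group $i$ is good for $(X_0,X_T)$ and for every $(X_l,O)$.

By (3) and the symmetry of independent samples, the event

$$O\ne X_0,\qquad X_T\ne X_0,\qquad\Delta(X_0,X_T)\ge\Delta(X_0,O)$$

has probability at least $\frac12\cdot40^{-2}-\varepsilon>2\varepsilon$. Fix an outcome in this event for which the group is good for all the pairs above.

Put $\Delta=\Delta(X_0,O)$ and $u_l=R_{X_l}-R_O$. We claim that, for every $l$ and every $e$ in the group,

$$|u_l(\theta_e)-u_0(\theta_{e_1})|<\Delta .$$

For $l=0$ this is (5). Suppose that it holds for $l-1$. The walk gives $u_l(\theta_{e_l})=u_{l-1}(\theta_{e_l})$, and this vector has valuation $\Delta$ by the ultrametric inequality. Hence $X_l\ne O$, and (5) gives $\Delta(X_l,O)=\Delta$. The second part of (5) now proves the claim for $l$.

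Taking $l=T$ gives $|(R_{X_T}-R_{X_0})(\theta_{e_1})|<\Delta$. By (5), the left side equals $\Delta(X_0,X_T)\ge\Delta$, a contradiction. ∎

### A.2 Iterated Gaussian Integrals

Let $\varphi$ be the standard normal density, and fix $t_0\in\mathbb R$. A prime denotes differentiation in $t$. A *letter* is a pair $a=(\alpha,\beta)$ with $\alpha>0$. Put

$$\omega_a(t)=\alpha\varphi(\alpha t+\beta),\qquad q_a(t)=-\tfrac12\alpha^2t^2-\alpha\beta t .$$

Thus $\omega_a$ is a positive multiple of $e^{q_a}$, and $q_a$ determines $a$. For words in these letters, define the entire functions

$$I_\varnothing=1,\qquad I_{au}(t)=\int_{t_0}^t\omega_aI_u .$$

The product rule shows that $I_uI_v$ is the sum of $I_{u''}$ over the $\binom{|u|+|v|}{|u|}$ shuffles $u''$ of $u$ and $v$. An *exponent* is a real polynomial $q$ of degree at most two with $q(0)=0$.

**Lemma 3.** *The functions $t^je^qI_u$ are linearly independent over $\mathbb R$.*

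*Proof.* Let $\mathcal K$ be the span of the functions $t^je^q$. Multiplying by $e^{-q}$ and differentiating sufficiently often removes all terms with exponent $q$. This operation is injective on the terms with any other given exponent. Induction on the number of exponents shows that the $t^je^q$ are independent.

Suppose that $\sum_uf_uI_u=0$ is a nontrivial relation with $f_u\in\mathcal K$, and that its largest word length $\lambda\ge1$ is as small as possible. Multiplication by an exponential and differentiation produce new relations, and they act on the coefficients of length $\lambda$ by the same operations. Use them to leave just one exponent among these coefficients, to make this exponent zero, and to lower the polynomial degree. We obtain a relation whose coefficients of length $\lambda$ are constants $c_u$, not all zero.

Differentiate once more. The resulting relation has smaller length, so it is trivial. For $|u|=\lambda-1$ this gives

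$$f_u'+\sum_ac_{au}\omega_a=0.$$

If $c_{au}\ne0$, the terms with exponent $q_a$ give a polynomial $P$ for which $P'+q_a'P$ is a nonzero constant. This is impossible because $q_a'$ has degree one. ∎

We now let everything depend on $\theta$ in an open ball. An *expansion* is a finite sum of terms

$$c(\theta)\,t^j\,e^{q(t,\theta)}\,I_u(t,\theta)$$

whose coefficients, exponents and letters are real analytic in $\theta$. Each exponent is required to be zero or to have a negative coefficient of $t^2$. The *length* of an expansion is the largest $|u|$ that occurs in it, and an expansion of negative length is zero. An expansion is *pure* if $j=0$ and $q=0$ in every term. A letter, word or exponent is *fixed* if it does not depend on $\theta$, and is *moving* otherwise.

Expansions are unique once identical terms are collected. Indeed, distinct analytic data take distinct values on a dense set of $\theta$, and Lemma 3 applies there.

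**Lemma 4.** *Every derivative of $I_u$ of positive order in $\theta$ has an expansion of length less than $|u|$.*

*Proof.* We first show that $\int_{t_0}^tPe^qI_u$ has an expansion of length at most $|u|+1$ whenever $q\ne0$ and $P$ is a polynomial in $t$ with analytic coefficients. Polynomial division gives $Pe^q=(P_1e^q)'+c\,\omega_a$ for an analytic letter $a$. The second term contributes $cI_{au}$. Integration by parts in the first leaves boundary terms and, if $u$ is nonempty, an integral of the same form with a shorter word. The assertion follows by induction.

Let $\partial$ be a first derivative in $\theta$. For a letter $a$, put $z=\alpha t+\beta$. Then $\partial\omega_a=((\partial z)\varphi(z))'$, so

$$\partial I_{au}=\big[(\partial z)\varphi(z)I_u\big]_{t_0}^t-\int_{t_0}^t(\partial z)\varphi(z)I_u'+\int_{t_0}^t\omega_a\,\partial I_u .$$

By induction, both integrands have nonzero exponents and length less than $|u|$. Hence $\partial I_{au}$ has length at most $|u|$. In particular, differentiation in $\theta$ never increases the length of an expansion, which proves the statement for higher derivatives. ∎

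For an expansion $F$ and a letter $a$, let $F^a$ be obtained by keeping the terms whose word begins with $a$ and deleting that initial letter. The shuffle formula gives

$$(FG)^a=F^aG+FG^a.\tag{6}$$

If $G$ is pure, then $G'=\sum_a\omega_aG^a$.

### A.3 The Density of a Score

Let $s=\ell_j$ on the cell $C_j$, and let $\gamma_j$ be the gradient of $\ell_j$ in the spurious coordinates. For nonconstant $\ell_j$, let $g_{j,y}(t,\theta)$ be the density of $\ell_j(Z)$ given $Y=y$. Set

$$G_{j,y}(t,\theta)=P_\theta(Z\in C_j\mid\ell_j(Z)=t,\ Y=y).$$

Away from the values of the constant pieces, $s(Z)$ has conditional density $p_y=\sum_jg_{j,y}G_{j,y}$. We write $\partial_\nu$ for differentiation with respect to $\mu$ in the direction $\nu$.

The pairs $(\alpha,\beta)$ below are analytic on all of $\mathcal E$ and have $\alpha\not\equiv0$. We choose a ball on which none of these finitely many functions $\alpha$ vanishes. After replacing some pairs by their negatives, they are letters on this ball. At any other point of $\mathcal E$, the function $I_u$ is zero if one of its $\alpha$'s vanishes. Otherwise it is, up to sign, one of the functions in Lemma 3.

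**Lemma 5.** *There is a finite subset of $\mathbb R$, independent of $\theta$, such that the following statements hold on each interval $\mathcal I$ of its complement, with $t_0\in\mathcal I$.*

1. *Each $G_{j,y}$ is a sum of at most $(m+1)^d$ terms $c(\theta)I_u(t,\theta)$ with $|u|<d$. The coefficients and letters are analytic on $\mathcal E$.*
2. *For each such term, the exponents of $g_{j,y}$ and of its letters are rational in $\theta$. Their denominators do not vanish on $\mathcal E$, and they are all defined over a field generated by at most $2d^2+d$ real numbers.*
3. *On the ball, with $b_a=-\partial_\nu\beta/\alpha$, the expansion $\partial_\nu G_{j,y}+\sum_ab_a\omega_aG_{j,y}^a$ is pure.*
4. *We have $\partial_\nu p_y=-J_y'$, where $J_y=\sum_j(y\,\nu^\top\gamma_j)\,g_{j,y}G_{j,y}$.*

*Proof.* Fix $j$. Write the interior of $C_j$ as $\bigcap_i\{\psi_i<0\}$ with nonconstant affine $\psi_i$, and put $\chi_i=\mathbf 1\{\psi_i<0\}$. Call a set $S$ of constraints *independent* if the gradients of $\ell_j$ and of the $\psi_i$, $i\in S$, are linearly independent. Such a set has $|S|<d$.

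For each dependent $S$, fix a relation $\sum_{i\in S}\lambda_i\psi_i=\lambda_0\ell_j+c$ in which some $\lambda_i$ with $i\in S$ is nonzero. Exclude the levels $t$ at which any $\lambda_0t+c$ changes sign. Also exclude the values of constant pieces, and the levels at which some $\psi_i$ vanishes identically on $\{\ell_j=t\}$. Doing this for every $j$ removes finitely many levels.

On $\mathcal I$ we may negate each relation, if necessary, so that $\lambda_0t+c\ge0$. Then

$$\prod_{i\in S:\,\lambda_i>0}\chi_i\prod_{i\in S:\,\lambda_i<0}(1-\chi_i)=0$$

almost everywhere on $\{\ell_j=t\}$. Multiplying by the remaining $\chi_i$, $i\in S$, expresses $\prod_{i\in S}\chi_i$ through products over proper subsets of $S$. By iteration, $\mathbf 1_{C_j}$ is an integer combination of products over independent sets. The integers do not depend on $t\in\mathcal I$ or on $\theta$.

For an independent set $S$ and a subset $T\subset S$, define

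$$\Pi_{S\mid T}=P_\theta\big(\psi_i<0\text{ for }i\in S\setminus T\ \big|\ \ell_j=t,\ \psi_i=0\text{ for }i\in T,\ Y=y\big).$$

After standardization, this is a nondegenerate multivariate normal distribution function, evaluated at

$$z_{i\mid T}=-\frac{\text{conditional mean of }\psi_i}{\text{conditional standard deviation of }\psi_i}=\alpha_{i\mid T}t+\beta_{i\mid T}.$$

All these quantities are analytic in $\theta$. The correlation matrix and the slopes $\alpha_{i\mid T}$ depend on neither $t$ nor $\mu$. Therefore, for $\partial=\partial_t$ or $\partial=\partial_\nu$,

$$\partial\Pi_{S\mid T}=\sum_{i\in S\setminus T}(\partial z_{i\mid T})\,\varphi(z_{i\mid T})\,\Pi_{S\mid T\cup\{i\}}.\tag{7}$$

Integrate the $t$ version repeatedly from $t_0$, omitting the terms with $\alpha_{i\mid T}\equiv0$. Each word that arises is determined by a sequence of fewer than $d$ constraints. Its coefficient is an integer combination of values $\Pi_{S\mid T}(t_0,\theta)$. This proves Part 1.

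The functions $\alpha_{i\mid T}^2$ and $\alpha_{i\mid T}\beta_{i\mid T}$ are rational in the means and covariances of the affine functions involved. The same holds for the exponent of $g_{j,y}$. The denominators are products of positive covariance determinants. One term involves at most $d$ affine functions. Their joint law is specified by $\theta$, at most $d$ means and $d^2$ covariances of their non-spurious parts, and at most $d^2$ spurious coefficients. This proves Part 2.

For Part 3, compare the two versions of (7) with $T=\varnothing$. If $\alpha_{i\mid\varnothing}\not\equiv0$ and $a$ is the corresponding letter, the $\partial_\nu$ term is $-b_a$ times the $\partial_t$ term. If $\alpha_{i\mid\varnothing}\equiv0$, the $\partial_\nu$ term is pure.

Part 4 is where continuity is used. A continuous piecewise affine function is Lipschitz, so for every $\zeta\in C_c^\infty(\mathcal I)$,

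$$\partial_\nu\mathbb E_\theta[\zeta(s(Z))\mid y]=\mathbb E_\theta[\zeta'(s(Z))\,y\,\nu^\top\nabla_{\rm sp}s(Z)\mid y]=\int\zeta'J_y .$$

Integration by parts finishes the proof. ∎

From now on we fix $\mathcal I$ and identify these functions with their entire continuations in $t$.

### A.4 Cancellation on the Training Environments

The *type* of $(j,y)$ is the pair of functions $\tau=(m_\tau(\theta),v_\tau(\theta))$ giving the mean and variance of $\ell_j(Z)$ in class $y$. Let $g_\tau$ be the corresponding density, and set

$$q_\tau=-\frac{t^2}{2v_\tau}+\frac{m_\tau t}{v_\tau},\qquad b_\tau=\partial_\nu m_\tau=y\,\nu^\top\gamma_j .$$

Call the type *spurious* if $\gamma_j\ne0$, and *stable* otherwise. Let $G_{\tau,y}$ be the sum of the $G_{j,y}$ of type $\tau$, with an empty sum equal to zero. Then

$$p_y=\sum_\tau g_\tau G_{\tau,y},\qquad J_y=\sum_\tau b_\tau g_\tau G_{\tau,y}.$$

Let $\mathcal Q$ be the set of all exponents $q_\tau$, from both classes. A stable exponent is fixed. A spurious exponent is nonzero, and it tends to zero when $\Sigma$ is multiplied by a scalar tending to infinity. In particular, it is moving. Two facts follow.

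- **(F1)** If $\tau$ is spurious and $q_\tau-q_{\tau'}$ is fixed, then $\tau'=\tau$. Indeed, $\tau'$ must be spurious, so the fixed difference has limit zero. In particular, $q_\tau+q_a\notin\mathcal Q$ for every fixed letter $a$.
- **(F2)** If $\tau$ is stable and $a$ is moving, then $q_\tau+q_a\notin\mathcal Q$. Indeed, this sum is moving, and its $t^2$ coefficient is bounded away from zero.

Put $A=p_+(\cdot,\theta_1)$ and $B=p_-(\cdot,\theta_1)$. Each is a sum of at most $n(m+1)^d$ terms with constant coefficients, fixed exponents and fixed letters. Define

$$D_\tau=BG_{\tau,+}-AG_{\tau,-},\qquad D_0=\sum_{\tau\text{ stable}}g_\tau D_\tau,\qquad g_0=1,\quad q_0=0 .$$

Let $\mathcal T$ consist of $0$ and the spurious types. Expand each $D_\tau$, $\tau\in\mathcal T$, by the shuffle formula and collect terms. This gives

$$D:=Bp_+-Ap_-=\sum_{\tau\in\mathcal T}g_\tau D_\tau=\sum_{x=(\tau,q,u)}c_x(\theta)\,g_\tau\,e^q\,I_u .\tag{8}$$

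Here each $q$ is fixed, and each $c_x$ is analytic on $\mathcal E$ and not identically zero. The number of terms is at most $2\,(n(m+1)^d)^2\,4^d\le4^\Lambda$.

The *label* $R_x(\theta)$ of a term lists the coefficients of $q_\tau+q$, followed by those of $q_a$ for the successive letters $a$ of $u$. By (F1), distinct terms have distinct labels.

Each term arises from the product of one term of $p_\pm$ with one term of $A$ or $B$. The latter contributes at most $2d$ constants to the label. By Lemma 5(2), each label is a rational map over a field of transcendence degree at most $2d^2+3d\le5d^2$.

Call a term *moving* if its label depends on $\theta$. Let $\lambda$ be the largest word length of a moving term, or $0$ if there is none.

**Lemma 6.** *Every coefficient $c_x$ in (8) with $|u|\ge\lambda$ is a nonzero constant.*

*Proof.* By analyticity, it suffices to work on the ball.

*The mean.* Put $N_y=\sum_\tau g_\tau\,\partial_\nu G_{\tau,y}$, summing over all types. Since $\partial_\nu g_\tau=-b_\tau g_\tau'$, Lemma 5(4) gives

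$$N_y=-\sum_{\tau,a}b_\tau\,g_\tau\omega_aG^a_{\tau,y}.\tag{9}$$

Lemma 5(3) gives a second expansion,

$$N_y=-\sum_{\tau,a}b_a\,g_\tau\omega_aG^a_{\tau,y}+(\text{terms with exponent in }\mathcal Q).\tag{10}$$

By uniqueness, we may take the terms with exponent in $\mathcal Q$ from (9) and all other terms from (10). Thus

$$N_y=\sum_{\tau,a}\kappa_{\tau a}\,g_\tau\omega_aG^a_{\tau,y},\qquad\kappa_{\tau a}=\begin{cases}-b_\tau&\text{if }q_\tau+q_a\in\mathcal Q,\\-b_a&\text{otherwise.}\end{cases}$$

The coefficients $\kappa_{\tau a}$ do not depend on $y$. They vanish when $a$ is fixed: in the first case (F1) makes $\tau$ stable, so $b_\tau=0$, and in the second case $b_a=0$. When $\tau$ is stable and $a$ is moving, (F2) gives $\kappa_{\tau a}=-b_a$. We denote this common value by $\kappa_{0a}$.

For moving $a$ we have $A^a=B^a=0$. Forming $BN_+-AN_-$ and using (6), we obtain

$$\sum_{\tau\in\mathcal T}g_\tau\,\partial_\nu D_\tau=\sum_{\tau\in\mathcal T}\ \sum_{a\text{ moving}}\kappa_{\tau a}\,g_\tau\omega_aD_\tau^a .$$

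The right side has length less than $\lambda$, since a word that begins with a moving letter belongs to a moving term. The left side is

$$\sum_x(\partial_\nu c_x)\,g_\tau e^qI_u+\sum_xc_x\,g_\tau e^q\,\partial_\nu I_u .$$

Only moving words contribute to the second sum, so it has length less than $\lambda$ by Lemma 4. Uniqueness now gives $\partial_\nu c_x=0$ whenever $|u|\ge\lambda$. This holds for every $\nu$.

*The covariance.* Let $\Gamma$ lie in the linear span of $\mathcal C$, and let $\partial_\Gamma$ differentiate in $\Sigma$ in that direction. The heat operator

$$\mathcal H=\partial_\Gamma-\tfrac12\sum_{i,i'}\Gamma_{ii'}\,\partial_{\mu_i}\partial_{\mu_{i'}}$$

annihilates the density of $Z$ in each class. Hence it annihilates $p_\pm$, $D$ and every $g_\tau$.

Apply $\mathcal H$ to (8). By Lemma 4, the terms with $|u|<\lambda$ contribute an expansion of length less than $\lambda$. So does every contribution in which $I_u$ is differentiated. The coefficients with $|u|\ge\lambda$ do not depend on $\mu$, so what remains is

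$$\sum_{|u|\ge\lambda}(\partial_\Gamma c_x)\,g_\tau e^qI_u .$$

By uniqueness, all these derivatives $\partial_\Gamma c_x$ vanish. ∎

**Lemma 7.** *Let $\theta_1,\dots,\theta_k$ be as in Theorem 1, and suppose that $D(\cdot,\theta_e)=0$ for every $e$. Then $D_\tau=0$ for all $\tau\in\mathcal T$ and all $\theta\in\mathcal E$.*

*Proof.* Suppose that (8) has a moving term. Let $\mathcal X$ be the nonempty set of all terms, moving or not, with word length $\lambda$. Fix $x\in\mathcal X$.

Apply Lemma 1 to the product of the numerators of $\alpha^2$ over the letters of $x$. It shows that none of these $\alpha$'s vanishes at $\theta_e$, except for at most $5d^2$ indices $e$.

At every other index, Lemma 6 shows that the term $x$ is a nonzero multiple of one of the functions in Lemma 3. Since $D(\cdot,\theta_e)=0$, another term must be a nonzero multiple of the same function. This term also has length $\lambda$, and its label takes the same value at $\theta_e$.

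Thus every element of $\mathcal X$ collides at $k-5d^2\ge3k/4$ or more indices. If $C$ is large enough, this contradicts Lemma 2 with $p=5d^2$ and $M=4^\Lambda$.

It follows that (8) has no moving terms. Every term with a spurious type is moving, so $D_\tau=0$ for all spurious $\tau$. Lemma 6, with $\lambda=0$, shows that $D=D_0$ does not depend on $\theta$. It vanishes at $\theta_1$, and hence everywhere. ∎

### A.5 Proof of Theorem 1

The laws of $Z$ for different $(\theta,y)$ are mutually absolutely continuous, and therefore so are the laws of $s(Z)$. We ignore the intervals $\mathcal I$ that have probability zero. On each remaining interval, every $p_y(\cdot,\theta)$ is a nonzero analytic function, and

$$P_\theta(Y=1\mid s(Z)=t)=\frac{\eta\,p_+(t,\theta)}{\eta\,p_+(t,\theta)+(1-\eta)\,p_-(t,\theta)}\tag{11}$$

for almost every $t\in\mathcal I$. So the environments $\theta$ and $\theta_1$ give the same conditional probability on $\mathcal I$ exactly when $D(\cdot,\theta)=0$. In both parts of the theorem, $s$ is invariant on the training environments, and Lemma 7 applies.

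*Part 2.* Lemma 7 gives $D(\cdot,\theta)=0$ on every interval, for every $\theta$. Since $s$ has no flat region, the finitely many excluded levels have probability zero. Hence $s$ is invariant on $\mathcal E$.

*Part 1.* Suppose that some cell has $\gamma_j\ne0$. Choose an interval $\mathcal I$ that meets the image of its interior. Then $G_{j,-}>0$ on a subinterval of $\mathcal I$. Take $\nu=\gamma_j$.

Lemma 7 gives, for all $\theta$,

$$Bp_+=Ap_-,\qquad BJ_+-AJ_-=\sum_{\tau\text{ spurious}}b_\tau g_\tau D_\tau=0 .$$

Apply $\partial_\nu$ to the first identity. By Lemma 5(4), this gives $BJ_+'=AJ_-'$. Differentiating the second identity in $t$ then gives $B'J_+=A'J_-$. Eliminating $J_+$, we obtain

$$(A'B-AB')\,J_-=0 .$$

By calibration, (11) equals $\sigma(t)$ almost everywhere on $\mathcal I$ when $\theta=\theta_1$. Since $\sigma$ is injective, $A/B$ is not constant. So $A'B-AB'$ is a nonzero entire function, and

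$$J_-=\sum_\tau b_\tau g_\tau G_{\tau,-}=0 .$$

Distinct types have distinct exponents. By uniqueness of expansions, $b_\tau G_{\tau,-}=0$ for every $\tau$.

Let $\tau$ be the type of $(j,-1)$. Then $b_\tau=-\|\gamma_j\|^2\ne0$. Also, $G_{\tau,-}$ is a sum of probabilities on $\mathcal I$, so $G_{\tau,-}\ge G_{j,-}>0$ on a subinterval. This is a contradiction.

Hence $\gamma_j=0$ on every cell. Since $s$ is continuous, it does not depend on $z_{\rm sp}$. ∎

### A.6 Scores That Fail to Generalize

In this section, $V$ is the first spurious coordinate. Its law in environment $e$ and class $y$ is written $\mathcal N(y\mu_e,v_e)$, with scalar $\mu_e$ and $v_e$. These numbers are algebraically independent.

**Proof of Theorem 2.** Let $\xi_1,\xi_2,\xi_3$ be the three standard Gaussian coordinates, and put $N=(2k+1)!$. Fix an ordering of the set $\{0\}\cup\{(e,\pm):e\in[k]\}$. Each bijection $\pi$ from this set to $\{1,\dots,2k+1\}$ then has a sign. Define

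$$b_\pi=b_0+\sum_e\mu_e\big(\pi(e,+)-\pi(e,-)\big),\qquad c_\pi=\sum_ev_e\big(\pi(e,+)^2+\pi(e,-)^2\big),$$

$$\ell_\pi=b_\pi+\operatorname{sgn}(\pi)\,\pi(0)\,V+\sqrt{c_\pi}\,\xi_3 ,$$

where $b_0$ is large enough to make every $b_\pi$ positive.

Divide the $(\xi_1,\xi_2)$ plane into $N$ congruent sectors, indexed by $\pi$. Let $\delta_{\pi,1}$ and $\delta_{\pi,2}$ be the signed distances to the two boundary lines of sector $\pi$, both positive inside it. Set

$$s=\sum_\pi\max\big\{0,\ \min(\delta_{\pi,1},\delta_{\pi,2},|\ell_\pi|)\big\}.$$

This function has no flat region. Each summand uses at most five ReLU units in each of three layers. By rotational symmetry, for $t\ge0$,

$$P_\theta(s>t\mid y)=S(t)\sum_\pi P_\theta(|\ell_\pi|>t\mid y),\tag{12}$$

where $S(t)=P(\min(\delta_{\pi,1},\delta_{\pi,2})>t)$ is positive and does not depend on $\pi$, $\theta$ or $y$.

Consider training environment $e$ and class $y$, and put $\epsilon=y\operatorname{sgn}(\pi)$. Then

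$$\ell_\pi\sim\mathcal N\big(b_\pi+\epsilon\,\pi(0)\mu_e,\ c_\pi+\pi(0)^2v_e\big).$$

Let $\pi'$ be obtained by exchanging the values $\pi(0)$ and $\pi(e,\epsilon)$. For fixed $\epsilon$, both displayed parameters are unchanged by this exchange. Also $(-y)\operatorname{sgn}(\pi')=\epsilon$. So $\ell_\pi$ in class $y$ has the same law as $\ell_{\pi'}$ in class $-y$.

The map $\pi\mapsto\pi'$ is a bijection, whose inverse is the same rule for class $-y$. By (12), $s$ is independent of $Y$ in every training environment.

Now suppose that $s$ is independent of $Y$ in an environment where $V\sim\mathcal N(y\mu,v)$. By (12), the two Gaussian mixtures agree after symmetrization about zero. Distinct Gaussian densities are linearly independent. So for a given $\pi$ there are a bijection $\pi'$ and a sign such that

$$c_\pi+\pi(0)^2v=c_{\pi'}+\pi'(0)^2v,$$

$$b_\pi+\operatorname{sgn}(\pi)\pi(0)\mu=\pm\big(b_{\pi'}-\operatorname{sgn}(\pi')\pi'(0)\mu\big).$$

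Outside finitely many lines in the $(\mu,v)$ plane, these equations must hold identically. Then $c_\pi=c_{\pi'}$. Positivity forces the plus sign, and so $b_\pi=b_{\pi'}$.

By algebraic independence, $b_\pi$ and $c_\pi$ determine the difference and the sum of squares of each pair of positive integers $\pi(e,+),\pi(e,-)$. They therefore determine $\pi$, and $\pi'=\pi$. Comparing the coefficients of $\mu$ now gives $\pi(0)=0$, which is impossible. Hence $s$ is independent of $Y$ only on a null set of environments. ∎

**Proof of Proposition 3.** Let $\Delta_e$ be the difference between the two class densities of $V$ in environment $e$. The functions $\Delta_1,\dots,\Delta_{k+1}$ are odd, analytic and linearly independent. So there are points $0<x_1<\dots<x_{k+1}$ for which the matrix $(\Delta_e(x_i))_{e,i}$ is invertible.

Let $U\subset\mathbb R$ be a symmetric set whose indicator switches exactly at the points $\pm x_i$. Then $\int_U\Delta_e=0$ for every $e$. As a function of the positive endpoints alone, this vector of integrals has an invertible Jacobian. By the inverse function theorem, a small change to those endpoints makes it equal to $(0,\dots,0,\varepsilon)$ with $\varepsilon\ne0$.

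With $U$ so modified, let $f=P(Y=1\mid Z_{\rm ns})$ when $V\in U$, and let $f=\eta$ otherwise. The logit of $f$ is affine on each of $2k+3$ cells.

In each of the first $k$ environments, the event $V\in U$ is independent of $(Y,Z_{\rm ns})$. There $f$ is an independent random choice between two calibrated classifiers, so it is calibrated.

In the last environment, the event $f=\eta$ agrees almost surely with $V\notin U$. This event has different probabilities in the two classes. Hence $P_{\theta_{k+1}}(Y=1\mid f=\eta)\ne\eta$. ∎
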